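# Cautious Weight Decay Learns Sparse Models at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Cautious weight decay (CWD) shrinks a parameter only when its sign agrees with that of the optimizer update. We show that minibatch noise turns this mask into a coordinatewise significance test, and that the test performs optimal feature selection. Consider $k$-sparse linear regression with $n$ samples and $d$ bounded features, in the limit of small learning rate. With a decay coefficient polynomial in $d$, SGD with CWD attains the minimax squared error $O(\sigma^2k\log d/n)$ from $n\gtrsim(k+\log n)\log d$ samples. It needs no penalty, reparametrization, early stopping, or knowledge of $k$ or $\sigma$. Adam and Lion with CWD attain the same error once also $n\gtrsim k^2\log d$. For SGD, recovery at a slower rate persists for decay coefficients as small as $1/d$. In contrast, SGD with standard weight decay needs $\Omega(d)$ samples under every tuning.

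## 1 Introduction

> **Algorithm 1: minibatch training with CWD [CLL+25]**
>
> **given** learning rate $\eta$, decay coefficient $\lambda$, batch size $B$; set $x_1=0$
> **for** $t=1,2,\dots$
> include each sample in the minibatch independently with probability $B/n$
> compute the update $u_t$ of the base optimizer
> $x_{t+1}\gets x_t-\eta\big(u_t+\lambda\,\mathbb I(u_tx_t\ge0)\,x_t\big)$ (entrywise)

**Cautious weight decay** was proposed by Chen et al. [CLL+25]. They found that it improves validation performance over decoupled weight decay [LH19], while a random mask of the same density does not. Their explanation is geometric: with exact gradients, the iterates should slide along the set of minimizers until their coordinate magnitudes are Pareto-optimal.

This leaves two questions. The sliding motion contains an undetermined selector, so it does not say which solution is found. It also does not say whether that solution generalizes better than the one found by ordinary decay. We determine the selector under minibatch noise and use it to answer the second question for sparse regression. Our contributions are the following.

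- **The selector.** For any smooth finite-sum loss, the selector is the probability that the minibatch momentum has the sign of the parameter. Under a Lindeberg condition and for large $\lambda$, decay switches off when the gradient opposes it by $\sqrt{2\log\lambda}$ standard errors (Propositions 1 and 2).
- **Optimal learning.** SGD, SGD with momentum (SGDM), Adam and Lion all attain the minimax rate of sparse regression when equipped with CWD (Theorem 1).
- **An exponential separation.** For SGD(M), standard decay, no decay, a random mask and an inner-product mask all fail when $n\ll d$ (Proposition 3).

**Table 1.** Guarantees for independent $\pm1$ features and $k\ge\log n$, up to constants. The third row also assumes $\sigma\asymp1$ and $d\ge n^2$.

| Method | Decay $\lambda$ | Samples | Squared error |
|---|---|---|---|
| SGD(M) + CWD | $d^{C}$ | $k\log d$ | $\sigma^2k\log d/n$ |
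| Adam or Lion + CWD | $d^{C}$ | $k^2\log d$ | $\sigma^2k\log d/n$ |
| SGD(M) + CWD | any value in $[1/d,d]$ | $k^2\log^2d$ | $k\log d/\sqrt n$ |
| SGD(M) + standard decay | any schedule | $n\le d/2$ | at least $\lVert x^\star\rVert_2^2/2$ in expectation |

## 2 Background and Motivation

### 2.1 Sign-preserving optimizers

Let $f=\frac1n\sum_jf_j$ with each $f_j\in C^1(\mathbb R^d)$, and let $B\le n/2$. The stochastic gradient and the momentum are
$$g_t=\frac1B\sum_{j}b_{t,j}\nabla f_j(x_t),\qquad m_t=\sum_{l=0}^{t-1}w_l\,g_{t-l}.$$
Here the $b_{t,j}$ are independent Bernoulli$(B/n)$ variables, and the fixed weights satisfy $w_l\ge0$ and $\sum_lw_l=1$.

**Definition 1.** An optimizer is *sign-preserving* if $\operatorname{sgn}u_t=\operatorname{sgn}m_t$ and there is $U\ge1$ such that, entrywise,
$$|m_t|/(2G)\le|u_t|\le UG\qquad\text{whenever }G\ge\max\{1,\|g_1\|_\infty,\dots,\|g_t\|_\infty\}.$$
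It is *linear* if $u_t=m_t$.

SGD and SGDM are linear. Lion is sign-preserving, with $w_0=1-\beta_1$ and $w_l=\beta_1(1-\beta_2)\beta_2^{l-1}$. So is Adam with $\beta_1\le\beta_2$ and stability constant in $(0,1]$; the upper bound on its update is Lemma 1 of [CLL+25].

We write
$$\omega=\sum_lw_l^2,\qquad N=\frac{B}{\omega(1-B/n)}\in[B,2B/\omega],$$
and call $N$ the effective batch size.

### 2.2 Pareto optimality does not explain generalization

In underdetermined least squares, the interpolator of least Euclidean norm is Pareto-optimal, because a point dominating it would have no larger norm. Yet it lies in the span of the data, and for $n\ll d$ it misses almost all of an isotropic signal (Section 4). Reaching the Pareto front therefore gives no statistical guarantee. We need to know how often the mask is on.

## 3 Cautious Weight Decay as a Significance Test

### 3.1 The selector of the sliding mode

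Freeze the parameter at $x$, write $g=\nabla f(x)$, and consider the stationary momentum
$$\bar m=\bar m(x)=\frac1B\sum_{l\ge0}\sum_jw_l\,b_{l,j}\nabla f_j(x).$$
Fix $R>0$, and let $G\ge1$ bound the entries of all possible minibatch gradients on the ball $\|x\|_2\le R$.

An *averaged trajectory* is a Lipschitz curve in this ball that starts at $0$ and satisfies, at almost every time,
$$\dot x=-u-\lambda sx,\qquad\Pr(\bar m_ix_i>0)\le s_i\le\Pr(\bar m_ix_i\ge0),\tag{1}$$
$$|u_i|\le UG,\qquad u_i\operatorname{sgn}g_i\ge\frac{|g_i|}{2G}-UG\Pr(\bar m_ig_i\le0).\tag{2}$$
For a linear optimizer we also require $u=g$.

**Proposition 1.** *Run Algorithm 1 with a sign-preserving optimizer, using the same minibatches for all $\eta$. Suppose every averaged trajectory stays in $\|x\|_2\le R/2$. Then almost surely, for every $T$, every sequence $\eta\to0$ has a subsequence along which $t\mapsto x_{1+\lfloor t/\eta\rfloor}$ converges uniformly on $[0,T]$ to an averaged trajectory.*

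### 3.2 The threshold

For $L>0$, put $\gamma=\sqrt{2L/N}$.

**Proposition 2.** *For each $\epsilon\in(0,1/4)$ there is $\delta=\delta(\epsilon,\omega)\in(0,1)$ with the following property. Let $L\ge1/\delta$, let $X_j=[\nabla f_j(x)]_i$, and let $Z=\pm(\bar m_i-g_i)$. Suppose $\tau>0$ satisfies*
$$\frac1n\sum_jX_j^2\le(1+\delta)\tau^2,\qquad\sum_jX_j^2\,\mathbb I(\gamma|X_j|>\delta\tau)\le\delta B\tau^2.\tag{3}$$
*Then $\Pr(Z\ge(1+\epsilon)\gamma\tau)\le e^{-(1+\epsilon)L}$. If also $\frac1n\sum_jX_j^2\ge(1-\delta)\tau^2$, then $\Pr(Z>(1-\epsilon)\gamma\tau)\ge e^{-(1-\epsilon)L}$.*

Take $\lambda=e^L$, let $\tau_i$ be the root mean square of the $X_j$, and assume (3) with $\tau=\tau_i$. The quantity
$$q_i=-g_i\operatorname{sgn}x_i$$
measures the evidence for increasing $|x_i|$. The effective decay rate $\lambda s_i$ is at least $\lambda^\epsilon$ when $q_i\le(1-\epsilon)\gamma\tau_i$. It is at most $\lambda^{-\epsilon}$ when $q_i\ge(1+\epsilon)\gamma\tau_i$.

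At a rest point of a linear optimizer we have $g_i=-\lambda s_ix_i$, and hence
$$|g_i|\le\max\{(1+\epsilon)\gamma\tau_i,\ \lambda^{-\epsilon}|x_i|\},\qquad|x_i|>\lambda^{-\epsilon}\gamma\tau_i\implies q_i>(1-\epsilon)\gamma\tau_i.$$
These are approximate first-order conditions for $f+\gamma\sum_i\tau_i|x_i|$, with the $\tau_i$ held fixed. No convexity is needed.

### 3.3 Sparse regression

Now let $f_j(x)=\frac12(\langle a_j,x\rangle-y_j)^2$, where $y_j=\langle a_j,x^\star\rangle+\sigma\zeta_j$. Fix $K\ge2$.

**Assumption 1 (Data).** The target has at most $k\ge1$ nonzero entries, $\|x^\star\|_2\le1$, $1/d\le\sigma\le1$, and $n\le d$. The pairs $(a_j,\zeta_j)$ are independent copies of a $K$-sub-Gaussian vector $(a,\zeta)$. The noise $\zeta$ is independent of $a$, with mean $0$ and variance $1$. The matrix $\Sigma=\mathbb E\,aa^\top$ has unit diagonal, $\Sigma\succeq I/K$, and
$$|\operatorname{Cov}(a_i^2,\langle a,v\rangle^2)|\le K(\Sigma v)_i^2\quad\text{for all }i,v.\tag{4}$$

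Condition (4) holds for $\pm1$ features with arbitrary dependence, for centered Gaussian features with arbitrary covariance, and, after enlarging $K$, for independent centered features.

Let $M\ge1$ be the smallest number with $\Pr(|a_i|>M)\le d^{-4}$ for all $i$. Then $M=O(1)$ for bounded features, and always $M=O(\sqrt{\log d})$.

**Assumption 2 (Batch size).** For some $L\ge C_0M^4\log d$,
$$C_0(k+M^2\log n)L\le B\le n/2.$$

**Theorem 1.** *There are constants $C_0$ and $C$, depending only on $K,\omega,U$, for which the following holds. Suppose Assumptions 1 and 2 hold, together with one of these conditions.*

- **(a)** *The optimizer is linear and $\lambda=e^L$.*
- **(b)** *The optimizer is sign-preserving, $\lambda=e^L$, $n\ge C_0k^2\log d$, and $\sum_{i'\ne i}|\Sigma_{ii'}|\le1-1/K$ for all $i$.*
- **(c)** *The optimizer is linear and $\lambda$ is any number in $[1/d,e^{L/2}]$. The entries of $a$ are independent, centered and bounded by $K$. Moreover $\sigma\ge1/K$, $d\ge n^2$, and $B=\sqrt n$.*

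*Then with probability at least $1-1/d$ over the data, and almost surely over the minibatches, Algorithm 1 satisfies, for every $T>d^5$,*
$$\limsup_{\eta\to0}\ \max_{d^5\le\eta t\le T}\|x_t-x^\star\|_2^2\le\frac{C\sigma^2kL}{B}.$$

**Remark 1.** For bounded features, take $B=n/2$ and $L\asymp\log d$. Parts (a) and (b) give squared error $O(\sigma^2k\log d/n)$. For Gaussian noise and $k\le d^{1-c}$, this matches the minimax lower bound $\Omega(\sigma^2k\log(d/k)/n)$ [RWY11]. The choices of $B$ and $\lambda$ involve neither $k$ nor $\sigma$. For Gaussian features, the bound loses a factor $\log^2d$.

**Remark 2.** The proofs give more, in the same limiting sense. In (a), the time $d^5$ can be replaced by $C\log d$. In (b), $\|x_t-x^\star\|_\infty^2\le C\sigma^2L/B$. In (c), $f(x_t)\le C(\lambda n/d)^2$. So at an ordinary value such as $\lambda=0.1$, CWD nearly interpolates the noisy labels and still generalizes.

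Each part needs its own Lyapunov argument (Appendix D). Part (a) uses the square-root Lasso objective. The main difficulty is to keep the trajectory away from dense interpolators, where (3) cannot be verified. Part (b) uses the maximum error, which is insensitive to the size of the update. Part (c) separates the coordinates that fit the noise from those that carry the signal.

## 4 Baselines and Ablations

The experiments of [CLL+25] compare CWD with standard decay, no decay, a random mask, and the scalar mask $\mathbb I(\langle u_t,x_t\rangle\ge0)$. For linear optimizers, the classical span argument [WV05] (see also [Ng04]) rules out all four.

**Proposition 3.** *Let $a$ have i.i.d. symmetric entries. Let $x_1=0$ and $x_{t+1}=x_t-\eta_t(m_t+\lambda_ts_tx_t)$. Suppose that either*

1. *each $s_t$ is a scalar, with $s_t,\eta_t,\lambda_t$ and the stopping time depending arbitrarily on the data; or*
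2. *the schedules and stopping time are deterministic, and each $s_t\in\{0,1\}^d$ is drawn independently of the data, the minibatches and the other masks, with the same mean in every coordinate.*

*Then $\mathbb E\|x_t-x^\star\|_2^2\ge(1-n/d)\|x^\star\|_2^2$ for every $x^\star$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto the span of $a_1,\dots,a_n$. Its law is invariant under signed permutations of coordinates, so $\mathbb E\Pi=cI$ with $c\le n/d$. Hence $\mathbb E\|(I-\Pi)x^\star\|_2^2\ge(1-n/d)\|x^\star\|_2^2$.

Every $m_t$ lies in the span. In case 1, so does $x_t$, by induction. In case 2, the same induction applies to the expectation of $x_t$ over the masks, and Jensen's inequality finishes the proof. ∎

For fixed $k$ and $\pm1$ features, the mask thus reduces the sample complexity of SGD from $\Omega(d)$ to $O(\log d\log\log d)$.

## 5 Related Work

**Weight decay.** Decoupled decay imposes norm constraints on Lion and AdamW [CLLL24, XL24]. CWD, its sliding-mode interpretation and a stationarity bound are due to [CLL+25]. It builds on cautious optimizers [LCLL24] and has since been used in pretraining [Gri26]. Apte [Apt26] preserves stationarity by scaling the decay instead. We know of no earlier generalization guarantee for CWD.

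**Implicit sparse recovery.** The closest results reparametrize the model. Vaškevičius et al. [VKR19] and Zhao et al. [ZYH19] use Hadamard products and early stopping. The minimax guarantee of [VKR19] assumes a restricted isometry constant of order at most $k^{-1/2}$, which requires $n\gtrsim k^2$ for random designs. Pillaud-Vivien et al. [PRF22] relate label noise in such models to a weighted Lasso.

Zhou and Ge [ZG23] design a parametrization that needs no early stopping. They obtain squared error $O(\sigma^2k\log^5d/n)$ for $\tilde\Omega(k^4)\le n\le\tilde O(\sqrt d)$, with an explicit step size. Their effective signal plays a role similar to our variable $p$ in Appendix D.3. In Theorem 1 the model is the plain linear one, and the selection comes from the mask.

**Signs and noise.** Noise is known to smooth sign updates into functions of the signal-to-noise ratio [BWAA18, Com+24]. Proposition 1 follows the differential inclusion method of stochastic approximation [BHS05].

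**Explicit sparse estimators.** The Lyapunov function in part (a) is the objective of Belloni et al. [BCW11], and our cone estimates follow [BRT09]. Selecting variables by their behavior under subsampling is the idea of stability selection [MB10].

## 6 Conclusion

Minibatch noise determines the selector of CWD and makes it a test of statistical significance. In sparse regression this yields minimax-optimal learning, and for SGD an exponential advantage over standard decay.

The results have limits. We do not quantify how small $\eta$ must be, and the optimal rate requires a large $\lambda$. The lower bound covers linear optimizers and does not cover a retuned AdamW or Lion. Muon is not sign-preserving, so it is outside the analysis. Whether this mechanism causes the gains seen in language models remains an empirical question.

## A Notation and Definitions

Coordinates are indexed by $i$ and samples by $j$. Products of vectors are entrywise. A random vector $\phi$ is $K$-sub-Gaussian if $\|\langle\phi,v\rangle\|_{\psi_2}\le K\|v\|_2$ for all $v$. We write
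$$\|z\|_n=\|z\|_2/\sqrt n\quad(z\in\mathbb R^n),\qquad\|v\|_{[\ell]}=\|v\|_2+\|v\|_1/\sqrt\ell.$$

Let $A$ have rows $a_j$, and let $\zeta$ also denote the vector $(\zeta_j)$. Let $S$ be a set of $k$ coordinates containing the support of $x^\star$. Put $\nu=\sqrt{\log d/n}$ and $\hat\sigma=\sigma\|\zeta\|_n$. At a point $x$, define
$$e=x-x^\star,\quad r=Ax-y,\quad\rho=\|r\|_n,\quad E=\|Ae\|_n,\quad\theta=\gamma\rho,\quad\Gamma=\|e\|_2+\gamma\|e\|_1+\sigma.$$

Constants $c,C$ depend only on $K,\omega,U$. The constant $C_0$ is chosen last, and $o(1)$ denotes a quantity that tends to zero uniformly as $C_0\to\infty$. By Assumption 2,
$$M^2\nu/\gamma,\qquad k\gamma^2,\qquad M^2\gamma^2\log n,\qquad M^4\log d/L,\qquad1/B$$
are all $o(1)$. Also $\gamma\ge d^{-1/2}$ and $M\le d^{1/4}$.

Differential inequalities hold almost everywhere. We use without comment that the derivative of a Lipschitz function vanishes almost everywhere on a level set.

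## B The Averaged Dynamics

**Proof of Proposition 1.** Extend the minibatch indicators to all $t\in\mathbb Z$. Set
$$W_t=B^{-1}\sum_lw_lb_{t-l}\in[0,1/B]^n,\qquad F(x,W)=\sum_jW_j\nabla f_j(x).$$
Then $F(x,W_0)$ has the law of $\bar m(x)$. The sequence $W_t$ is stationary and ergodic. By Birkhoff's theorem, almost surely and for all $0\le t_1<t_2$, the empirical law of $\{W_t:t_1\le\eta t\le t_2\}$ converges weakly to the law of $W_0$ as $\eta\to0$.

Stop the iterates when they leave the ball. Their linear interpolants are uniformly Lipschitz. Pass to a subsequence along which:

- the interpolants converge uniformly to a curve $x$;
- the rescaled exit times, truncated at $T$, converge to some $T'$;
- the updates and masks converge weak-$*$ to functions $u$ and $s$.

Then $\dot x=-u-\lambda sx$ and $|u_i|\le UG$ on $[0,T']$.

Fix a Lebesgue point $t_0\in(0,T')$ of $(u,s)$, and let $\delta>0$. The gradients are continuous and the weights are summable. So for small $h$, and then small $\eta$,
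$$\|m_t-F(x(t_0),W_t)\|_\infty\le\delta\quad\text{whenever }|\eta t-t_0|\le h.$$
If $x_i(t_0)>0$, the mask on this window lies between $\mathbb I(F_i>\delta)$ and $\mathbb I(F_i\ge-\delta)$. Average over the window, apply the portmanteau theorem, and let $h$ and then $\delta$ tend to zero. This gives (1). The case $x_i(t_0)<0$ is symmetric, and for $x_i(t_0)=0$ the claim is only that $s_i\in[0,1]$.

For $\varsigma=\pm1$, Definition 1 gives
$$\varsigma u_{t,i}\ge\varsigma m_{t,i}/(2G)-UG\,\mathbb I(\varsigma m_{t,i}\le0).$$
The same averaging yields (2), and yields $u=g$ in the linear case. The limit stays in the ball of radius $R/2$, so for small $\eta$ along the subsequence there is no exit before time $T$. ∎

**Proof of Proposition 2.** Put $\pi=B/n$ and $Y=Z/(\gamma\tau)$. Then $LY=\sum_{l,j}c_{lj}(b_{l,j}-\pi)$, where
$$c_{lj}=\pm\frac{Nw_l\gamma X_j}{2B\tau},\qquad\pi(1-\pi)\sum_{l,j}c_{lj}^2=\frac L2\cdot\frac{\sum_jX_j^2}{n\tau^2}.$$
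Let $\varphi(c)=\log\mathbb Ee^{c(b-\pi)}$ for a Bernoulli$(\pi)$ variable $b$. We have $\varphi''(c)/(\pi(1-\pi))\in[e^{-|c|},e^{|c|}]$, and $0\le\varphi(c)\le c^2/8$ by Hoeffding's lemma.

The terms with $\gamma|X_j|\le\delta\tau$ have $|c_{lj}|\le\delta/\omega$. By (3), the remaining terms have $\sum c_{lj}^2\le\delta L$. So for each fixed $h\in\mathbb R$, uniformly as $\delta\to0$,
$$\frac1L\log\mathbb Ee^{hLY}-\frac{h^2}4\cdot\frac{\sum_jX_j^2}{n\tau^2}\to0.$$
Chernoff's bound with $h=2(1+\epsilon)$ proves the first claim, since $(1+\epsilon)^2>1+\epsilon$.

Suppose the second claim fails along a sequence of instances with $\delta\to0$. Along it $L\to\infty$ and $L^{-1}\log\mathbb Ee^{hLY}\to h^2/4$ for all $h$. By the Gärtner–Ellis theorem [DZ98, Theorem 2.3.6], $Y$ satisfies a large deviation principle with speed $L$ and rate $y^2$. Hence
$$\liminf L^{-1}\log\Pr(Y>1-\epsilon)\ge-(1-\epsilon)^2>-(1-\epsilon),$$
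a contradiction. ∎

## C The Mask on a Random Design

**Fact 1** ([Ver12, Theorem 5.39 and Remark 5.40]). *Let $\phi_1,\dots,\phi_m\in\mathbb R^p$ be independent and $K$-sub-Gaussian, with common second moment $\Xi$. For $h\ge1$, with probability at least $1-2e^{-h}$,*
$$\Big\|\frac1m\sum_j\phi_j\phi_j^\top-\Xi\Big\|_{\rm op}\le CK^2\Big(\sqrt{\frac{p+h}m}+\frac{p+h}m\Big),$$
*where $C$ is absolute.*

A union bound over nonempty $J\subseteq[m]$ gives, with the same probability and for all unit $v$,
$$\sum_{j\in J}\langle\phi_j,v\rangle^2\le CK^2\big(p+h+|J|\log(em/|J|)\big).\tag{5}$$
So the $j$-th largest square is at most $CK^2((p+h)/j+\log(em/j))$. Summing over $j$,
$$\sum_j|\langle\phi_j,v\rangle|^q\le CK^q\big(m+(p+h)^{q/2}\big),\qquad q=3,4.\tag{6}$$

**Fact 2** ([CS01, Theorem 2.1]). *For independent centered $Y_j$ with $\sum_j\mathbb EY_j^2=1$, the distribution function of $\sum_jY_j$ is within $C\sum_j\mathbb E\min\{Y_j^2,|Y_j|^3\}$ of the standard normal distribution function $\Phi$.*

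Fact 2 extends to convergent series by taking limits.

**Lemma 1.** *Let $\phi_j=(a_j,\zeta_j)$ and $\Delta=\frac1n\sum_j\phi_j\phi_j^\top-\mathbb E\phi\phi^\top$. With probability at least $1-1/(2d)$, all $|a_{ji}|\le M$, and for all $1\le\ell\le\nu^{-2}$ and all $v,v',i,J$,*
$$|v^\top\Delta v'|\le C\nu\sqrt\ell\,\|v\|_{[\ell]}\|v'\|_{[\ell]},\tag{7}$$
$$\Big|\frac1n\sum_ja_{ji}^2\langle\phi_j,v\rangle^2-\mathbb E\,a_i^2\langle\phi,v\rangle^2\Big|\le C(M^2\nu\sqrt\ell+1/d)\|v\|_{[\ell]}^2,\tag{8}$$
$$\sum_{j\in J}\langle\phi_j,v\rangle^2\le C(\ell\log d+|J|\log n)\|v\|_{[\ell]}^2.\tag{9}$$

*Proof.* The entrywise bound fails with probability at most $d^{-2}$. For $\lceil\ell\rceil$-sparse vectors, apply Fact 1 and (5) with $h=C\ell\log d$, and take a union bound over supports and over $\lceil\ell\rceil$.

For (8), use the $MK$-sub-Gaussian vectors $a_{ji}\mathbb I(|a_{ji}|\le M)\phi_j$. By Cauchy–Schwarz, this truncation changes the expectation by at most $Cd^{-2}\|v\|_2^2$.

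For a general vector, sort its entries by magnitude and split them into blocks of size $\lceil\ell\rceil$. The Euclidean norms of the blocks sum to at most $\|v\|_{[\ell]}$, so the bounds extend by bilinearity. ∎

We work on this event from now on. With $v=(e,-\sigma)$ we have $r_j=\langle\phi_j,v\rangle$. Taking $\ell=\gamma^{-2}$ and $\ell=1$ in (7) gives
$$\rho^2=e^\top\Sigma e+\sigma^2+o(1)\Gamma^2,\qquad E^2=e^\top\Sigma e+o(1)(\|e\|_2+\gamma\|e\|_1)^2,\tag{10}$$
$$\hat\sigma=(1+o(1))\sigma,\qquad\|A^\top\zeta/n\|_\infty\le C\nu,\qquad\|g-\Sigma e\|_\infty\le C\nu(\|e\|_1+\sigma).\tag{11}$$
Taking $\ell=\nu^{-2}$ shows that any set of at most $\nu^{-2}$ entries of $A^\top z/n$ has Euclidean norm at most $C\|z\|_n$. Consequently,
$$\|g\|_\infty,\|g_S\|_2\le C\rho,\qquad\#\{i:|A^\top z/n|_i\ge h\}\le C\|z\|_n^2/h^2\quad\text{if }h>C\nu\|z\|_n.\tag{12}$$

**Lemma 2.** *Fix $\epsilon\in(0,1/4)$ and $C_1$, and let $C_0$ be large enough. At every $x$ with $\Gamma\le C_1\rho$, the following hold for every $i$.*

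1. *If $|g_i|\ge(1+\epsilon)\theta$, then $\Pr(\bar m_ig_i\le0)\le e^{-(1+\epsilon)L}$.*
2. *If $x_i\ne0$ and $q_i\le(1-\epsilon)\theta$, then $\Pr(\bar m_ix_i>0)\ge e^{-(1-\epsilon)L}$.*
3. *$\Pr(|\bar m_i-g_i|\ge C\theta)\le2e^{-L}$.*

*Proof.* Take $\delta$ from Proposition 2, and let $X_j=a_{ji}r_j$. By (4), (8), (10) and (11),
$$\Big|\frac1n\sum_jX_j^2-\rho^2\Big|\le o(1)\rho^2+2Kg_i^2.\tag{13}$$
Let $J=\{j:M\gamma|r_j|>\delta\rho\}$. By (9),
$$\sum_{j\in J}r_j^2\le CC_1^2\rho^2(\gamma^{-2}\log d+|J|\log n).$$
Since $|J|\rho^2\le(M\gamma/\delta)^2\sum_Jr_j^2$, the last term can be absorbed on the left. Hence
$$M^2\sum_{j\in J}r_j^2\le CC_1^2M^2\rho^2B\log d/L=o(1)B\rho^2.$$
So the second condition in (3) holds for every $\tau\ge\rho$. By (12) and (13), the first holds for $\tau=C\rho$. This proves claim 3.

If $4Kg_i^2\le\delta\rho^2$, both parts of Proposition 2 apply with $\tau=\rho$ and give claims 1 and 2. Otherwise $\theta=o(1)|g_i|$, and the choice $\tau=C\rho$ gives claim 1. In that case the hypothesis of claim 2 forces $g_ix_i>0$, so claim 2 follows from claim 1. ∎

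## D Lyapunov Functions

Take $R=d$. In this ball $|r_j|\le2d^{7/4}$, so we may take $G=d^4$. Throughout this appendix, $x(t)$ is an averaged trajectory.

### D.1 SGD and SGD with momentum

**Lemma 3.** *In case (a), $\|x(t)\|_2\le C$ for all $t$, and $\|x(t)-x^\star\|_2^2\le Ck\gamma^2\sigma^2$ for $t\ge C\log d$.*

*Proof.* We will fix a small $\epsilon\le1/8$ and a large $C_1$. Let $\Lambda=\lambda^\epsilon$. Call a quantity *negligible* if it is bounded in absolute value by $d^C\Lambda^{-1/4}$. For large $C_0$, this is below any fixed power of $1/d$.

Define
$$\tilde x_i=x_i\quad(i\in S),\qquad\tilde x_i=\operatorname{sgn}(x_i)(|x_i|-\Lambda^{-1/2})^+\quad(i\notin S).$$
In this proof $e,g,\rho,E,\theta,\Gamma$ are evaluated at $\tilde x$, and $q_i=-g_i\operatorname{sgn}x_i$. They differ negligibly from their values at $x$.

By (10), $\Gamma\le C\rho$ at time $0$. Work on the maximal initial interval on which $\Gamma\le C_1\rho$. There $\theta\ge d^{-3}$. With $\theta_\pm=(1\pm2\epsilon)\theta$, Lemma 2 (applied with $2C_1$) gives, for $x_i\ne0$,
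$$q_i\le\theta_-\implies\lambda s_i\ge\Lambda,\qquad q_i\ge\theta_+\implies\lambda s_i\le\Lambda^{-1}.\tag{14}$$

The Lyapunov function is
$$\mathcal H=\rho+(1+2\epsilon)\gamma\,(\|\tilde x\|_1-\|x^\star\|_1).$$
Since $\|e\|_1-2\sqrt k\|e\|_2\le\|\tilde x\|_1-\|x^\star\|_1\le\|e\|_1$, (10) gives $c\Gamma\le\mathcal H\le C\Gamma$. Up to a negligible error,
$$\rho\dot{\mathcal H}=\sum_{i:\tilde x_i\ne0}\big[(\theta_+-q_i)q_i-(\theta_+-q_i)\lambda s_i|x_i|\big].\tag{15}$$
By (14), each decay term in (15) is nonpositive or negligible.

**Fast times.** Call a time *fast* if some $i$ has $|x_i|>\Lambda^{-1/2}$ and $q_i<\theta_-$, and *slow* otherwise. At a fast time, the decay term of this coordinate is at most $-4\epsilon\theta\Lambda^{1/2}$. All other terms sum to at most $d^C$. Hence
$$\dot{\mathcal H}\le-\Lambda^{1/4}.\tag{16}$$

**Slow times.** Let $\mathcal A=\{i\notin S:\tilde x_i\ne0\}$ and $Q=\|g_S\|_2+\sqrt k\theta$. By (12), $Q\le C\rho$. Since $q_i\ge\theta_-$ on $\mathcal A$,
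$$E^2-C\nu\sigma\|e\|_1\le\langle g,e\rangle\le\|g_S\|_2\|e\|_2-\theta_-\|e_{S^c}\|_1.$$
Here $\nu\sigma=o(1)\theta$, so
$$E^2+\tfrac12\theta\|e\|_1\le Q\|e\|_2.$$
This first gives $\gamma\|e\|_1\le C\|e\|_2$. Then (10) gives $\|e\|_2\le CE$, and therefore $E\le CQ$. Using also $\hat\sigma\le\rho+E$, we obtain
$$\|e\|_2+E\le CQ,\qquad\theta\|e\|_1\le CQ^2,\qquad\Gamma\le C\rho.\tag{17}$$
These constants do not depend on $\epsilon$ or $C_1$.

On $\mathcal A$ we have $|A^\top Ae/n|_i\ge\theta/2$, so (12) gives $|\mathcal A|\theta^2\le CQ^2$. For $i\in\mathcal A$, the first term in (15) is at most $8\epsilon\theta^2$. For $i\in S$ it is at most $(\theta_+^2-g_i^2)/2$. If $i\in S$ and $x_i=0$, then almost everywhere $\dot x_i=0$, so $g_i$ is negligible. Fixing $\epsilon$ small enough, we get
$$\rho\dot{\mathcal H}\le-\tfrac12\|g_S\|_2^2+Ck\theta^2+C\epsilon Q^2\le-\tfrac18Q^2+Ck\theta^2.$$
Moreover,
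$$k\theta^2\le2k\gamma^2(\hat\sigma^2+E^2)\le Ck\gamma^2\sigma\rho+o(1)Q^2.$$
Convexity of $\rho$ gives $\rho(\rho-\hat\sigma)\le\langle g,e\rangle$, so $\rho(\mathcal H-\hat\sigma)\le CQ^2$ by (17). Therefore
$$\dot{\mathcal H}\le-c(\mathcal H-\hat\sigma)+Ck\gamma^2\sigma.\tag{18}$$
By (16), this inequality holds at fast times as well.

**The interval does not end.** Slow times form a closed set containing $0$. Given $t$ in the interval, let $t'\le t$ be the last slow time. By (16), $\mathcal H(t)\le\mathcal H(t')$ and $t-t'$ is negligible. Variation of constants in (1) gives $x_i(t)=c_ix_i(t')$ up to a negligible error, with $c_i\in[0,1]$.

By convexity, again up to a negligible error,
$$\rho(t)\ge\rho(t')+\frac1{\rho(t')}\sum_iq_i(t')(1-c_i)|x_i(t')|.$$
Because $t'$ is slow, every summand is nonnegative or negligible. So $\rho(t)\ge\rho(t')/2$, and by (17),
$$\Gamma(t)\le C\mathcal H(t)\le C\mathcal H(t')\le C\rho(t')\le C\rho(t).$$
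The final constant does not depend on $C_1$. Choosing $C_1$ larger shows that the interval never ends.

**The error.** By (18), $\mathcal H\le C$ at all times, which bounds $\|x\|_2$. For $t\ge C\log d$ we have $\mathcal H-\hat\sigma\le Ck\gamma^2\sigma$, and hence $\Gamma,\rho\le C\sigma$. Then (10) and (11) give
$$\rho^2-\hat\sigma^2\ge E^2-C\nu\sigma\|e\|_1\ge c\|e\|_2^2-o(1)\sigma\gamma\|e\|_1.$$
Consequently,
$$Ck\gamma^2\sigma\ge\mathcal H-\hat\sigma\ge c\|e\|_2^2/\sigma+\tfrac12\gamma\|e\|_1-4\gamma\sqrt k\|e\|_2.$$
This implies $\|e\|_2^2\le Ck\gamma^2\sigma^2$, and $x-\tilde x$ is negligible. ∎

### D.2 Adam and Lion

**Lemma 4.** *In case (b), $\|x(t)\|_2\le C\sqrt d$ for all $t$. For $t\ge d^5$, $\|e\|_\infty\le C\gamma\sigma$ and $\|e\|_1\le Ck\gamma\sigma$.*

*Proof.* Take $\epsilon=1/8$, $\Lambda=\lambda^{1/8}$ and $V=UG$. Let $z_i$ be the distance from $x_i$ to the segment between $0$ and $x_i^\star$, and let $h_i=|e_i|-z_i\ge0$. The vector $h$ is supported on $S$. Decay only moves $x_i$ toward $0$, so $\dot z_i\le V$ and $\dot h_i\ge-V$.

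**An invariant cone.** Work on the maximal initial interval on which $\|z\|_1\le4K(\|h\|_1+k\gamma\sigma)$. There
$$\|e\|_1\le C(\|e_S\|_1+k\gamma\sigma)\le C\sqrt k(\|e\|_2+\sigma).\tag{19}$$
By (10), $\Gamma\le C\rho$ and $\|(e,-\sigma)\|_{[k]}\le C\rho$. In particular, Lemma 2 applies.

Let $\mathcal A$ index the $k$ largest entries of $|g-\Sigma e|$. By (7) with $\ell=k$, these entries have Euclidean norm at most $C\nu\sqrt k\rho$. All other entries are thus at most $C\nu\rho\le\theta/2$. Put
$$p=|(\Sigma-I)e|+|g-\Sigma e|\mathbf 1_{\mathcal A}.$$
Then $|g_i-e_i|\le p_i+\theta/2$. By diagonal dominance, (11), and $k\nu=o(1)$,
$$\|p\|_1\le\big(1-\tfrac1{2K}\big)\|e\|_1+k\gamma\sigma.$$

If $z_i>p_i$, then $|x_i|\ge z_i$ and $e_i\operatorname{sgn}x_i\ge z_i$. So $q_i\le\theta/2$, and Lemma 2 gives $\lambda s_i\ge\Lambda$. It follows that $\dot z_i\le V-\Lambda(z_i-p_i)$. This inequality is trivial when $z_i\le p_i$. Summing over $i$,
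$$\frac d{dt}\big(\|z\|_1-3K\|h\|_1\big)\le CdV-\Lambda\Big(\frac{\|z\|_1}{2K}-\|h\|_1-k\gamma\sigma\Big).$$
The right side is negative whenever $\|z\|_1\ge3K(\|h\|_1+k\gamma\sigma)$. Since $z(0)=0$, this level is never exceeded, and (19) holds at all times.

**The maximum error.** Let $Y=\|e\|_\infty$. By (19), $\|e\|_1\le Ck(Y+\gamma\sigma)$, and so $\|e\|_2\le C\sqrt k(Y+\gamma\sigma)$. Hence
$$\|g-e\|_\infty\le\big(1-\tfrac1{2K}\big)Y+\gamma\sigma,\qquad\theta\le o(1)Y+C\gamma\sigma.$$
Suppose $Y\ge C_2\gamma\sigma$ for a large constant $C_2$, and let $|e_i|=Y$. Then $g_i\operatorname{sgn}e_i\ge Y/(4K)\ge2\theta$, so $\Pr(\bar m_ig_i\le0)\le\lambda^{-9/8}$.

If $x_ig_i\ge0$, decay does not increase $|e_i|$. Otherwise $s_i\le\lambda^{-9/8}$. By (2),
$$\dot Y\le-\frac Y{8KG}+(V+\lambda d)\lambda^{-9/8}\le-\frac Y{16KG}.$$
Thus $Y(t)\le\max\{C_2\gamma\sigma,e^{-t/(16KG)}\}$, and all claims follow. ∎

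### D.3 Small weight decay

**Lemma 5.** *In case (c), outside a further event of probability at most $1/(2d)$, $\|x(t)\|_2\le C$ for all $t$. For $t\ge d^3$, $\|e\|_2^2\le Ck\gamma^2$ and $\rho\le C\lambda n/d$.*

*Proof.* Put $D=(d-k)/n$, $\mu=\lambda/2$ and $\Omega=D+\mu$. Note that $M\le K$ and $d^{1/4}\ge B$.

Apply Fact 1 and (6) to the columns of $A_{S^c}$ with $h=n$. Apply (6) to the rows of $(A_S,\zeta)$ with $h=3\log d$. With the stated probability,
$$\Big\|\frac1nA_{S^c}A_{S^c}^\top-DI\Big\|_{\rm op}\le CDd^{-1/4},\qquad\|A_{S^c}^\top z\|_4\le Cd^{1/4}\|z\|_2\quad\text{for all }z,\tag{20}$$
$$\|A_Sp-\sigma\zeta\|_3^3\le Cn\quad\text{for all }\|p\|_2\le2.\tag{21}$$

**Decomposing the residual.** Set $s_i=1/2$ whenever $x_i=0$, which does not affect (1). Since $A_{S^c}x_{S^c}=r-(A_Se_S-\sigma\zeta)$,
$$\dot r=-\Omega r+\mu(A_Se_S-\sigma\zeta)+A_S\dot e_S+\psi,$$
where
$$\psi=\Big(DI-\frac1nA_{S^c}A_{S^c}^\top\Big)r-\lambda A_{S^c}\big((s-\tfrac12)x\big)_{S^c}.$$
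Define $\kappa\in\mathbb R$, $p\in\mathbb R^S$ and $\xi\in\mathbb R^n$ by
$$\dot\kappa=\mu-\Omega\kappa,\qquad\kappa\dot p=\mu(e_S-p)+\dot e_S,\qquad\kappa\dot\xi=-\mu\xi+\psi,$$
with $\kappa(0)=1$, $p(0)=-x_S^\star$ and $\xi(0)=0$. Differentiation verifies that
$$r=\kappa(r'+\xi),\qquad r'=A_Sp-\sigma\zeta.$$
Here $r'$ is the residual at $x^\star+p$, with $p$ extended by zeros.

The function $\kappa$ decreases, and $d^{-2}\le\mu/\Omega\le\kappa\le\mu/\Omega+e^{-\Omega t}$. So for $0<\alpha\le1$,
$$\int_0^te^{-\alpha\lambda(t-t')}\kappa(t')\,dt'\le\frac2{\alpha\Omega}.\tag{22}$$

Work on the maximal initial interval on which $\|p\|_2\le2$ and $\|\xi\|_n\le C_3/\sqrt B$. Constants $C'$ may depend on $C_3$, while constants $c,C$ do not.

At $x^\star+p$, both $\Gamma$ and $\rho$ lie in $[c,C]$. At $x$ we therefore have $\rho\le C\kappa$. By (11) and $\nu\sqrt k\le B^{-1/2}$,
$$\|g/\kappa-p\|_\infty\le C'/\sqrt B.\tag{23}$$

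**Coordinates outside $S$.** Let $i\notin S$. By (8), $\frac1n\sum_ja_{ji}^2r_j'^2=\|p\|_2^2+\sigma^2+o(1)$. So the standard deviation $\varsigma_i$ of $\bar m_i$ lies between $c\kappa/\sqrt B$ and $C\kappa/\sqrt B$.

Split each summand of $(\bar m_i-g_i)/\varsigma_i$ as $Y=Y'+Y''$, according to $r'$ and $\xi$. Then $\min\{Y^2,|Y|^3\}\le8|Y'|^3+4Y''^2$. By (21), $\sum\mathbb E|Y'|^3\le C/\sqrt B$, while $\sum\mathbb EY''^2\le C'/B$. Fact 2 gives
$$|s_i-\Phi(-q_i/\varsigma_i)|\le C/\sqrt B.\tag{24}$$

By (23) and (24), $s_i\ge1/C'$. Together with (22), this gives $\|x_{S^c}\|_\infty\le C'/(\Omega\sqrt B)$. By (20) and (24),
$$\|g_{S^c}\|_4\le Cd^{1/4}\kappa/B,\qquad\|(s-\tfrac12)_{S^c}\|_4\le Cd^{1/4}/\sqrt B.$$

If $s_i<1/4$, then $|g_i|\ge c\kappa/\sqrt B$. By (12), at most $CB$ coordinates have this property at any time. Also
$$\frac d{dt}|x_i|\le|g_i|-\frac\lambda4|x_i|+\frac\lambda4|x_i|\,\mathbb I(s_i<\tfrac14).$$
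Integrating, and using Minkowski's inequality and (22), we obtain
$$\|x_{S^c}\|_4\le\frac{Cd^{1/4}}{B\Omega}+\frac{C'B^{-1/4}}\Omega\le\frac{Cd^{1/4}}{B\Omega}.\tag{25}$$

By (20), $\|A_{S^c}v\|_n\le\sqrt{2D}\|v\|_2$ for all $v$. Hölder's inequality now gives
$$\|\psi\|_n\le CDd^{-1/4}\kappa+\frac{C\lambda\sqrt{Dd}}{B^{3/2}\Omega}\le Cd^{-1/4}(\mu-\dot\kappa)+\frac{C\mu}{\sqrt B}.$$
Therefore
$$\frac d{dt}\|\xi\|_n\le\frac\mu\kappa\Big(\frac C{\sqrt B}-\|\xi\|_n\Big)+Cd^{-1/4}\frac d{dt}\log\frac1\kappa.$$
It follows that $\|\xi\|_n\le C/\sqrt B+Cd^{-1/4}\log d\le C/\sqrt B$. We fix $C_3$ to be twice this last constant.

**Coordinates in $S$.** Let $i\in S$, and split $(\bar m_i-g_i)/\kappa$ according to $r'$ and $\xi$. Claim 3 of Lemma 2, applied at $x^\star+p$, controls the first part. The second part is a sum of centered Bernoulli variables whose squared coefficients total at most $M^2n\|\xi\|_n^2/B^2\le C'/B$.

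By Hoeffding's inequality and (23), there is $\vartheta_0=C'\gamma$ such that
$$|g_i/\kappa-p_i|\le\vartheta_0/4,\qquad\Pr(|\bar m_i/\kappa-p_i|\ge\vartheta_0)\le4e^{-L}.$$
If $|p_i|\ge\vartheta_0$, then either $x_ip_i\ge0$ or $s_i\le4e^{-L}$. In both cases,
$$\dot e_i\operatorname{sgn}p_i\le-\tfrac34\kappa|p_i|+4\lambda de^{-L}\le-\tfrac12\kappa|p_i|.\tag{26}$$

Put $z=e_i-\kappa p_i$, so that $z(0)=0$. The definitions give
$$\dot z=-\mu z+D\kappa p_i,\qquad\kappa\dot p_i=\mu\big(z-(1-\kappa)p_i\big)+\dot e_i,\qquad\dot\kappa=\mu(1-\kappa)-D\kappa.$$
For any $\vartheta\ge\vartheta_0$, let $P=(|p_i|-\vartheta)^+$ and $Q=(|z|-(1-\kappa)\vartheta)^+$. By (26),
$$\kappa\dot P\le\mu Q-\mu(1-\kappa)P-\tfrac12\kappa P,\qquad\dot Q\le-\mu Q+D\kappa P.$$
So $\mathcal H=\kappa P+Q$ satisfies
$$\dot{\mathcal H}\le-\tfrac12\kappa P,\qquad|e_i|\le\vartheta+\mathcal H.$$

First take $\vartheta=\vartheta_0+|x_i^\star|$. Then $\mathcal H(0)=0$, so $\mathcal H\equiv0$ and $|p_i|,|e_i|\le\vartheta_0+|x_i^\star|$. Hence
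$$\|p\|_2,\ \|e_S\|_2\le1+\sqrt k\vartheta_0<2.$$
Both conditions defining the interval now hold strictly, so the interval never ends.

Next take $\vartheta=\vartheta_0$. Then
$$\frac d{dt}\Big(\mathcal H+\frac Q{4D}\Big)\le-\frac{\kappa P}4-\frac{\mu Q}{4D}\le-\frac c{d^2}\Big(\mathcal H+\frac Q{4D}\Big).$$
Thus $|e_i|\le2\vartheta_0$ for $t\ge d^3$.

By (25), $\|x_{S^c}\|_2^2\le\sqrt d\,\|x_{S^c}\|_4^2\le Cn/d\le C\gamma^2$ at all times. Finally, for $t\ge d^3$ we have $\rho\le C\kappa\le C\mu/\Omega\le C\lambda n/d$. ∎

### D.4 Proof of Theorem 1

The events of Lemmas 1 and 5 hold together with probability at least $1-1/d$. On them, Lemma 3, 4 or 5 shows that every averaged trajectory stays in $\|x\|_2\le d/2$ and satisfies
$$\|x(t)-x^\star\|_2^2\le Ck\gamma^2\sigma^2\le\frac{C\sigma^2kL}B\qquad\text{for }t\ge d^5.$$
In case (b) this uses $\|e\|_2^2\le\|e\|_1\|e\|_\infty$, and in case (c) it uses $\sigma\ge1/K$.

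Choose a sequence $\eta\to0$ attaining the limit superior in the theorem. By Proposition 1, a subsequence of the corresponding runs converges uniformly on $[0,T]$ to an averaged trajectory. The bound follows. ∎
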